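# Complexity of Decentralized Control: Combining Independent Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In a fully independent decentralized MDP, the team reward is a function $f$ of the agents' local rewards. We ask how the choice of $f$ affects the difficulty of planning, and answer for every $f$. Each $f$ determines a curve, which measures the reward lost when correlation between agents is removed. A polynomial-time planner reaches this curve. Exceeding it by any constant is PSPACE-hard, even when the agents share only a fair coin. If they share nothing, the threshold is the same, unless NP has algorithms running in time $m^{O(\log\log m)}$.

## 1 Introduction

Finite-horizon decentralized control is NEXP-complete [1], and independence between agents is the usual way of lowering this cost. With independent transitions and observations, the problem is classified as NP-complete [2, 3]. Allen and Zilberstein [4] show that slight relaxations of these assumptions restore NEXP-hardness. At the easy end of their classification lie problems whose rewards are independent as well, which are said to split into single-agent problems [4, §4.1].

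Reward independence, however, does not require that local rewards be added. It permits any function $f$ that increases in each of them. Two agents might, for example, earn a bonus for succeeding at the same time. We therefore ask: *for which $f$ is a fully independent problem easy, and how well can it be solved for the others?*

We show that one two-dimensional picture of $f$ gives the answer. It compares the expectation of $f$ under a joint distribution with its expectation under the product of the marginals, and yields a *correlation curve* $\Gamma_f$. If reward $c$ per step is attainable, a simple policy earns at least $\Gamma_f(c)$. Distinguishing optimal value $c-\varepsilon$ from $\Gamma_f(c)+\varepsilon$ is PSPACE-complete. It follows that exact planning is in P when $f$ is a sum of one-variable functions, and PSPACE-complete otherwise. So both the decomposition claim and the NP bound require qualification in the factored model of [4], which allows a random shared state.

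The comparison behind $\Gamma_f$ is the *correlation gap* of Agrawal et al. [5]. Earlier planning work gives factor-$1/2$ guarantees for submodular rewards and arbitrarily many agents [6, 7]. Tight thresholds are known for coverage problems [8, 9] and, assuming the Unique Games Conjecture, for constraint satisfaction [10]. Those lower bounds use a growing number of decision makers. Ours hold for every $f$, with the team fixed at any size from two upward.

## 2 Basic definitions

We fix the number of agents, $n\ge 2$, and the rule for combining their rewards.

**Definition 1** (Aggregator). An *aggregator* is a rational-valued function $f:X\to[0,1]$, where $X=X_1\times\dots\times X_n$ and each $X_i$ is a finite set of numerical *reward levels*. It is *separable* if $f(r)=\sum_i f_i(r_i)$ for some functions $f_i$.

**Definition 2** ($f$-Dec-MDP). An *$f$-Dec-MDP* has the following components, given as explicit rational tables:

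- A finite state set $S=S_0\times S_1\times\dots\times S_n$, an initial state, and finite action sets $A_i$.
- Transition functions $P_0(s_0'\mid s_0)$ and $P_i(s_i'\mid s_0,s_i,a_i,s_0')$, whose product is the global transition function.
- Local rewards $R_i(s_0,s_i,a_i)\in X_i$. The team receives $f(R_1,\dots,R_n)$ at each step.
- A horizon $T$, written in unary.

At each step, agent $i$ observes $(s_0,s_i)$.

These problems are factored, transition independent, observation independent, and locally fully observable in the sense of [4, Definitions 4–6 and 8]. If $f$ is strictly increasing in each argument, they are also reward independent [4, Definition 7]. Our results hold with or without monotonicity.

**Definition 3** (Value). A *local policy* selects actions using the agent's own history and private randomness. The value $V(\pi)$ of a joint policy is its expected total reward divided by $T$. The optimal value is $V^*$.

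**Definition 4** (Common-coin and isolated models). A problem has a *common coin* if $S_0=\{0,1\}$ and each new shared state is an independent fair bit. It is *isolated* if $|S_0|=1$.

We call $h=(s_0^0,\dots,s_0^t)$ the *public history*. Under any joint policy, the probability of a run up to time $t$ is $\Pr(h)$ times one factor per agent. The factor for agent $i$ involves only $h$, that agent's policy, and its own states and actions. Thus **the agents' trajectories are independent given the public history**.

## 3 The theorems of Shamir and Raz

Our approximation lower bounds start from two known results.

A *stochastic formula* is a CNF formula with ordered variables, each marked *chosen* or *random*. Random variables are independent fair bits. A *strategy* sets each chosen variable as a function of the earlier variables.

**Theorem 1** (Shamir [11], building on [12]). For each language in PSPACE, there is a polynomial-time map from inputs to stochastic formulas with these properties. For a yes-input, some strategy satisfies the formula with probability $1$. For a no-input, every strategy satisfies it with probability at most $1/2$.

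This is IP = PSPACE, with public coins and perfect completeness. The verifier's circuit is written in CNF, with its gate values as the last chosen variables.

A LABEL COVER instance is a bipartite multigraph with a label set $\Sigma$ and a nonempty relation $\Pi_e\subseteq\Sigma^2$ for each edge. A labeling of the vertices satisfies $e$ if the labels of its endpoints form a pair in $\Pi_e$.

**Theorem 2** (PCP theorem and parallel repetition [13, 14]). For each $\eta>0$, there are a finite $\Sigma$ and a polynomial-time reduction from SAT to LABEL COVER over $\Sigma$ with these properties. For a satisfiable formula, some labeling satisfies every edge. For an unsatisfiable formula, no labeling satisfies more than an $\eta$ fraction of the edges.

## 4 Correlation and independence

For a distribution $\mu$ on $X$, let $f(\mu)$ be the expectation of $f$, and let $\mu^\times$ be the product of the marginals of $\mu$.

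**Definition 5** (Correlation curve). Let $K_f$ be the convex hull of the points $(f(\mu),f(\mu^\times))$, over all $\mu$. For $\min f\le c\le\max f$, define

$$\Gamma_f(c)=\min\{\,y:(x,y)\in K_f \text{ for some } x\ge c\,\}.$$

The minimum exists because $K_f$ is compact. Taking $\mu$ to be a point mass shows that $K_f$ contains the diagonal segment from $\min f$ to $\max f$, so $\Gamma_f(c)\le c$.

**Proposition 1.** With all $X_i=\{0,1\}$, we have the following curves.

| Aggregator | $\Gamma_f(c)$ |
|---|---|
| $\min_i r_i$ | $c^n$ |
| $\max_i r_i$ | $\bigl(1-(1-1/n)^n\bigr)c$ |
| $(r_1+r_2+r_1r_2)/3$ | $(2c+c^2)/3$ |

*Proof.* Each listed curve is convex and nondecreasing, so it suffices to check the lower bound on the points that generate $K_f$. Put $p_i=\Pr_\mu(r_i=1)$.

For the minimum, $f(\mu)\le p_i$ for all $i$, so $f(\mu^\times)=\prod_i p_i\ge f(\mu)^n$.

For the maximum, put $u=\min(1,\sum_i p_i)\ge f(\mu)$. The AM–GM inequality and concavity give

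$$f(\mu^\times)\ge 1-(1-u/n)^n\ge\bigl(1-(1-1/n)^n\bigr)u.$$

For the third aggregator, assume by symmetry that $p_1=p\le p_2=p+3t$. Then $f(\mu)\le p+t$, while

$$3f(\mu^\times)-2(p+t)-(p+t)^2=t(1+p-t)\ge0.$$

The first and third bounds are attained by making all rewards $1$ with probability $c$, and all $0$ otherwise. The second is attained on the segment joining two points of $K_f$: that of the zero vector, and that of a uniformly random unit vector. □

### 4.1 Imagined teammates reach the curve

Let $V_{\rm cen}$ be the optimal value for a single controller that sees the whole state and chooses all actions. Then $V_{\rm cen}\ge V^*$. Dynamic programming over $S$ finds $V_{\rm cen}$, and a deterministic Markov policy $\sigma$ attaining it, in polynomial time.

**Theorem 3** (Guarantee). One can construct, in polynomial time, a joint policy $\pi$ such that $(V_{\rm cen},V(\pi))\in K_f$. In particular, $V(\pi)\ge\Gamma_f(V^*)$.

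*Proof.* Agent $i$ maintains an imagined state $\tilde s_j$ for each teammate $j$, starting from that teammate's initial state. At time $t$, it computes the joint action $\sigma_t(s_0,s_i,\tilde s_{-i})$ and performs its own component. After seeing the real $s_0'$, it privately samples each new $\tilde s_j$ from $P_j$, using the action computed for $j$.

Fix a public history $h$. Let $\mu_h$ be the conditional distribution of the current reward vector under centralized control by $\sigma$. Given $h$, the partly imagined system of agent $i$ has the same law as the centralized system. Its real reward therefore has the $i$th marginal of $\mu_h$.

Different agents are independent given $h$, so the real reward vector has law $\mu_h^\times$. Averaging $(f(\mu_h),f(\mu_h^\times))$ over times and histories gives $(V_{\rm cen},V(\pi))$. □

This is independent rounding, as in [5], carried out by simulation. Simulated copies of a system are used in a related way for restless bandits [15]. The theorem also shows that distinguishing $V^*\ge c$ from $V^*<\Gamma_f(c)$ is in P: one tests whether $V_{\rm cen}\ge c$.

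### 4.2 Optimal planning is in PSPACE

The next argument is an instance of the common-information method [16]. Its isolated case is the known NP bound [2].

**Theorem 4** (Upper bound). Deciding whether $V^*$ reaches a given rational threshold is in PSPACE. For isolated problems, it is in NP.

*Proof.* By conditional independence, the value depends only on the laws of the individual pairs $(s_i,a_i)$ given each $h$. Replace agent $i$'s policy by

$$\pi_i'(a_i\mid h,s_i)=\Pr(a_i\mid h,s_i).$$

Induction on the length of $h$ shows that these laws are preserved. A run uses each distribution $\pi_i'(\cdot\mid h,s_i)$ at most once, so the value is affine in each one separately. We may therefore make them deterministic, one at a time, without loss.

It now suffices to choose decision rules $d_i:S_i\to A_i$ at each public history. If $x_i$ is the conditional law of $s_i$, its successor on observing $s_0'$ is

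$$x_i'(s_i')=\sum_{s_i}x_i(s_i)\,P_i(s_i'\mid s_0,s_i,d_i(s_i),s_0').$$

The optimal remaining reward satisfies $W_T=0$ and

$$W_t(s_0,x)=\max_{d_1,\dots,d_n}\Bigl[\mathbb E\, f(R_1,\dots,R_n)+\sum_{s_0'}P_0(s_0'\mid s_0)\,W_{t+1}(s_0',x')\Bigr],$$

where the expectation is over independent $s_i\sim x_i$. The recursion has depth $T$. All its numbers have denominators dividing $D^{O(nT)}$, where $D$ is a common denominator for the input and $f$. Depth-first evaluation thus takes polynomial space.

In an isolated problem there is one public history of each length, so all the rules can be guessed and evaluated in polynomial time. □

## 5 Beyond the correlation curve

Both of our approximation reductions give each agent an element of a finite field. In a yes-instance, all agents can obtain the same element. In a no-instance, each agent's element is unpredictable from public information, whatever policy it uses. We first show how to turn this difference into rewards.

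### 5.1 Collisions determine rewards

Let $F$ be the field of size $q$, a power of two.

**Definition 6** (Template). A *template* is a map $\psi=(\psi_1,\dots,\psi_n):F^2\to X$. For $\theta\in F$, let $\mu_\theta$ be the law of $\psi(\theta,y)$ for uniform $y$. With $\theta$ uniform, put

$$\mathrm{hi}(\psi)=\mathbb E_\theta f(\mu_\theta),\qquad \mathrm{lo}(\psi)=\mathbb E_\theta f(\mu_\theta^\times).$$

**Lemma 1.** For fixed $c$ and $\delta>0$, there is a $q_0$ such that every power of two $q\ge q_0$ has a template, computable in time polynomial in $q$, with $\mathrm{hi}(\psi)\ge c-\delta$ and $\mathrm{lo}(\psi)\le\Gamma_f(c)+\delta$.

*Proof.* Write a point attaining the minimum in Definition 5 as a finite convex combination $\sum_j w_j\,(f(\nu_j),f(\nu_j^\times))$. Approximate $w$ and each $\nu_j$ by distributions whose probabilities are multiples of $1/q_0$. By continuity, a large enough power of two $q_0$ changes each coordinate by at most $\delta$. Use the first $\log_2q_0$ bits of $\theta$ to sample $j$, and those of $y$ to sample from the rounded $\nu_j$. □

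The next lemma uses pairwise independent hashing [17]. Put $C=\frac12\sum_i\sqrt{|X_i|}$.

**Lemma 2.** Let $y_1,\dots,y_n\in F$ be independent given a random variable $z$. Let $(\theta,\alpha,\beta)$ be uniform in $F^3$ and independent of $(z,y_1,\dots,y_n)$. Put $r_i=\psi_i(\theta,\alpha y_i+\beta)$.

1. If $y_1=\dots=y_n$ almost surely, then $\mathbb E f(r)=\mathrm{hi}(\psi)$.
2. If each agent's *collision probability*, $\mathbb E_z\sum_y\Pr(y_i=y\mid z)^2$, is at most $\kappa$, then $\mathbb E f(r)\le\mathrm{lo}(\psi)+C\sqrt\kappa$.

*Proof.* In the first case, the common value $\alpha y_1+\beta$ is uniform and independent of $\theta$.

For the second, fix $z$ and $\theta$. Put $w_y=\Pr(y_i=y\mid z)$ and $\kappa_i(z)=\sum_yw_y^2$. Given $\alpha$ and $\beta$ as well, the law of $r_i$ is

$$p_i(b)=\sum_y w_y\,\mathbf 1[\psi_i(\theta,\alpha y+\beta)=b],\qquad b\in X_i.$$

The variables $\alpha y+\beta$, indexed by $y$, are uniform and pairwise independent. Hence $p_i(b)$ has mean $\mu_{\theta,i}(b)$, the corresponding marginal probability of $\mu_\theta$, and variance at most $\mu_{\theta,i}(b)\kappa_i(z)$. By Cauchy–Schwarz,

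$$\mathbb E_{\alpha,\beta}\,\|p_i-\mu_{\theta,i}\|_{\rm TV}\le\tfrac12\sum_b\sqrt{\mu_{\theta,i}(b)\kappa_i(z)}\le\tfrac12\sqrt{|X_i|\,\kappa_i(z)}.$$

The conditional law of $r$ is the product of the $p_i$. Its total variation distance from $\mu_\theta^\times$ is at most the sum of the individual distances. Since $0\le f\le1$, averaging over $z$ and $\theta$ and applying Jensen's inequality completes the proof. □

In the next two proofs, given $c$ and $\varepsilon<1$, we set $\delta=\varepsilon/3$ and $\kappa=(\delta/C)^2$, and take $q_0$ and $\psi$ from Lemma 1.

### 5.2 Common-coin models are PSPACE-complete

Checking one random clause is an idea of Papadimitriou and Tsitsiklis [18], and Condon et al. [19] use games against a random player to prove PSPACE-hardness of approximation. The obstacle here is that an agent sees its clause and can tailor its assignment to it. We use the coin to fingerprint the assignment, so that tailoring makes the fingerprint unpredictable.

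**Theorem 5.** Fix an aggregator $f$, a value $c\in[\min f,\max f]$, and $\varepsilon>0$ with $\Gamma_f(c)+\varepsilon<c-\varepsilon$. For $f$-Dec-MDPs with a common coin, it is PSPACE-complete to distinguish

$$V^*\ge c-\varepsilon\qquad\text{from}\qquad V^*\le\Gamma_f(c)+\varepsilon.$$

*Proof.* Theorem 4 gives membership. For hardness, take a formula from Theorem 1, with $N$ variables and $M$ clauses. Put

$$K=\lceil4M\ln(2/\kappa)\rceil,\qquad L=K(N+1),$$

and let $q$ be the least power of two that is at least $\max(q_0,2L/\kappa)$.

*Construction.* All agents follow the same fixed schedule. Each produces a stream $m_1,\dots,m_L$ of field elements, in $K$ rounds of the following form.

1. The agent's local transition draws a uniformly random clause.
2. The variables receive values in order. A chosen variable is set by the agent's action, and a random variable by a fresh toss of the common coin. Each value is appended to the stream. A flag records whether the clause has been satisfied.
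3. A closing symbol is appended. It is $0$ if the clause was satisfied. Otherwise the local transition draws it uniformly from $F$.

The stream is not stored. Instead, the state holds a fingerprint $y$, initially $0$. *After* each symbol $m_j$ is fixed, the next $\log_2q$ common tosses determine $\rho_j\in F$, and the state is updated by

$$y\leftarrow y+\rho_jm_j.$$

After the last round, further common tosses determine $\theta,\alpha,\beta$. Let $T_0$ be the number of steps used so far, during which rewards are arbitrary. Agent $i$ then receives $\psi_i(\theta,\alpha y+\beta)$ at every step until the horizon $T=\lceil T_0/\delta\rceil$.

A local state contains a clock, a clause, a flag, and a constant number of field elements. Since $q$ and $T$ are polynomial, so is the construction.

*Yes-instances.* All agents follow the same deterministic winning strategy. They produce identical assignments, and every closing symbol is $0$. Their fingerprints agree, so Lemma 2 gives

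$$V^*\ge(1-\delta)\,\mathrm{hi}(\psi)\ge c-2\delta.$$

*No-instances.* Fix an agent and any policy for it. Run two copies of that agent, with the same common tosses and independent private randomness. Let $z$ consist of the common tosses up to the end of the last round. The collision probability of Lemma 2 is then the probability that the two final fingerprints agree.

We first show that the streams are unlikely to agree. Condition on everything before some round. Fix also the second copy's private randomness and the multipliers $\rho_j$ for that round. These are independent of the round's random variables, so the second copy is now following a strategy for the stochastic formula. Its assignment therefore violates some clause with probability at least $1/2$.

The first copy's clause is uniform and independent of that assignment. So, with probability at least $1/(2M)$, the second copy's assignment violates the first copy's clause. In that event, either the two assignments differ, or the first copy draws a fresh closing symbol. A fresh symbol differs from the second copy's with probability $1-1/q\ge1/2$.

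Each round thus produces a difference with conditional probability at least $1/(4M)$. The complete streams agree with probability at most $(1-1/(4M))^K\le\kappa/2$.

Next we show that a difference is unlikely to be erased. The difference between the fingerprints evolves as

$$\Delta_j=\Delta_{j-1}+\rho_j(m_j-m_j').$$

The pair $(\Delta_{j-1},\,m_j-m_j')$ is fixed before $\rho_j$ is drawn. If this pair is nonzero, at most one value of $\rho_j$ makes $\Delta_j=0$. If the streams differ but $\Delta_L=0$, such a value must have been drawn at some step. This has probability at most $L/q\le\kappa/2$.

The collision probability is therefore at most $\kappa$, for every agent and policy. Lemma 2 gives

$$V^*\le\delta+\mathrm{lo}(\psi)+C\sqrt\kappa\le\Gamma_f(c)+3\delta.\qquad\square$$

**Corollary 1** (Approximation ratio). For $f\not\equiv0$, put $\lambda_f=\inf\{f(\mu^\times)/f(\mu):f(\mu)>0\}$. A policy of value at least $\lambda_fV^*$ can be constructed in polynomial time. For any fixed $\lambda\in(\lambda_f,1]$, computing a number in $[\lambda V^*,V^*]$ is PSPACE-hard.

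*Proof.* Every $(x,y)\in K_f$ has $y\ge\lambda_fx$, so Theorem 3 gives the first claim. For the second, choose $\mu$ and $\varepsilon$ with $f(\mu^\times)+\varepsilon<\lambda(f(\mu)-\varepsilon)$. Apply Theorem 5 with $c=f(\mu)$, noting that $\Gamma_f(c)\le f(\mu^\times)$. □

The barrier persists with unlimited offline planning, provided the policies must be efficient to execute.

**Corollary 2** (Compact policies). Fix $f,c,\varepsilon$ as in Theorem 5. Suppose that every common-coin problem with $V^*\ge c-\varepsilon$ has a joint policy of value at least $\Gamma_f(c)+2\varepsilon$, given by randomized circuits of polynomial size. Then PSPACE equals the Merlin–Arthur class MA.

*Proof.* Merlin supplies one circuit per agent. Arthur estimates their joint value to within $\varepsilon/3$ by simulating $O(\varepsilon^{-2})$ runs. This decides the problem of Theorem 5 with bounded error. □

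#### 5.2.1 Discussion of the results

The aggregator $(r_1+r_2+r_1r_2)/3$ is strictly increasing, so its problems have all three forms of independence in [4]. By Proposition 1, its approximation threshold is exactly $2/3$. For $\max(r_1,r_2)$ the threshold is $3/4$. For $\min(r_1,r_2)$, every positive constant factor is PSPACE-hard.

The reason decomposition fails can be seen in two steps. Suppose each of two agents can earn $1$ in exactly one of them. Both choices are locally optimal, but a bonus for simultaneous success makes some combinations better than others. Monotonicity compares rewards at a single step, and does not survive averaging over steps.

Theorem 5 also limits the NP classification. Read with a random shared component $S_0$, as its definitions permit, Theorem 3 of [4] would imply NP = PSPACE. Indeed, let two agents have $k$ reward levels each, and let $f$ indicate equality. Then $\Gamma_f(1)\le1/k$. With general joint rewards in $\{0,1\}$, it is therefore PSPACE-hard even to distinguish value at least $1-\varepsilon$ from value at most $\varepsilon$.

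### 5.3 Isolated models have the same threshold

Without a coin, the problem is in NP. We now show that its approximation threshold does not move. The idea is to let time enumerate the outcomes of the missing coin. Since agents know this enumeration in advance, we need a code that remains reliable when they do, and that can be written out with little memory.

We use the low-degree restrictions of the sum-check protocol [12]. Gupta et al. [20] use tensor codes in a related way for decoding a stream in small space. For tables $g,g':F^d\to F$, let $\mathrm{agr}(g,g')$ be the fraction of points at which they agree.

**Definition 7** (Anchored tables). For $v\in\{0,1\}^d$, a table $g:F^d\to F$ is *anchored at $v$* if, for every $j\le d$ and all $x_1,\dots,x_{j-1}\in F$, the map

$$\xi\mapsto g(x_1,\dots,x_{j-1},\xi,v_{j+1},\dots,v_d)$$

is affine.

A multilinear polynomial is anchored at every $v$.

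**Lemma 3.** If $g$ and $g'$ are anchored at $v$ and $g(v)\ne g'(v)$, then $\mathrm{agr}(g,g')\le d/q$.

*Proof.* For uniform $x\in F^d$, put $D_j=(g-g')(x_1,\dots,x_j,v_{j+1},\dots,v_d)$. Then $D_0\ne0$. Given $x_1,\dots,x_{j-1}$, the quantity $D_j$ is affine in $x_j$ and equals $D_{j-1}$ at $x_j=v_j$. So if $D_{j-1}\ne0$, then $D_j=0$ with probability at most $1/q$. Summing over $j$ proves the claim. □

Now take a LABEL COVER instance. Name its vertices by distinct elements of $\{0,1\}^d$, and embed $\Sigma$ in $F$. For an edge $e=(u,v)$, let $\mathcal G_e$ be the set of tables anchored at both $u$ and $v$ that satisfy $(g(u),g(v))\in\Pi_e$. Multilinear interpolation shows that this set is nonempty.

**Lemma 4.** In time $q^{O(d)}$, one can build a layered graph, with one layer for each $x\in F^d$ and an output in $F$ at each node, whose complete paths spell exactly the tables in $\mathcal G_e$.

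*Proof.* Order the layers lexicographically. A node in layer $x$ consists of a pair $(b,b')\in\Pi_e$ and affine maps $\ell_1,\dots,\ell_d,\ell_1',\dots,\ell_d':F\to F$. We require

$$\ell_1(u_1)=b,\qquad \ell_j(u_j)=\ell_{j-1}(x_{j-1})\quad(2\le j\le d),$$

and the same equations for $\ell',v,b'$. We also require $\ell_d(x_d)=\ell_d'(x_d)$, and this common value is the node's output.

Join two nodes in consecutive layers if they have the same $(b,b')$, and the same $\ell_j,\ell_j'$ for every $j$ such that their layers share the first $j-1$ coordinates. Each layer has at most $q^{4d+2}$ nodes.

Along a complete path, $\ell_j$ depends only on the prefix $x_{<j}$, because layers with a given prefix are consecutive. Write it as $\ell_j^{x_{<j}}$. If the path spells $g$, downward induction on $j$ gives

$$g(x_1,\dots,x_j,u_{j+1},\dots,u_d)=\ell_j^{x_{<j}}(x_j).$$

So $g$ is anchored at $u$, with $g(u)=b$. The same holds for $v$ and $b'$. Conversely, for any $g\in\mathcal G_e$, this identity and its counterpart for $v$ define a complete path spelling $g$. □

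**Theorem 6.** Fix $f,c,\varepsilon$ as in Theorem 5. There is a reduction, running in time $m^{O(\log\log m)}$, from SAT instances of size $m$ to isolated $f$-Dec-MDPs. Satisfiable formulas give $V^*\ge c-\varepsilon$, and unsatisfiable formulas give $V^*\le\Gamma_f(c)+\varepsilon$. Each agent makes only one random transition.

*Proof.* Put $k=\lceil3/\kappa\rceil$, and apply Theorem 2 with $\eta=k^{-3}$. The vertices can be named with $d=O(\log m)$ bits. Let $q$ be the least power of two that is at least $\max(q_0,|\Sigma|,dk^2,2/\delta)$. Then $q=O(\log m)$.

*Construction.* For each edge, build the graph of Lemma 4 and delete all nodes that lie on no complete path.

In the first step, each agent's transition draws a uniformly random edge $e$. In the second, the agent selects a node in the first layer of the graph for $e$. Rewards in these two steps are arbitrary.

The agent then walks through the graph, spending $q^3$ steps in each layer $x$, indexed by $(\theta,\alpha,\beta)\in F^3$. Its reward is

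$$\psi_i(\theta,\alpha g(x)+\beta),$$

where $g(x)$ is the output of its current node. At the last step in a layer, its action selects a successor. An invalid selection is replaced by a fixed valid one.

Every run thus spells a table in $\mathcal G_e$, and the agent can choose any such table. The horizon is $T=q^{d+3}+2$, so $2/T\le\delta$. The construction takes time $\mathrm{poly}(m)\,q^{O(d)}=m^{O(\log\log m)}$.

Under any joint policy, the agents' tables $g_1,\dots,g_n$ are independent. A uniformly chosen step after the first two has a uniform index $(x,\theta,\alpha,\beta)$, independent of those tables. Lemma 2 therefore applies with $z=x$ and $y_i=g_i(x)$.

*Yes-instances.* Extend a satisfying labeling to all of $\{0,1\}^d$, and let $g$ be its multilinear extension. This one table belongs to every $\mathcal G_e$. All agents spell it, giving $V^*\ge(1-\delta)\,\mathrm{hi}(\psi)\ge c-2\delta$.

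*No-instances.* An agent's collision probability is $\mathbb E\,\mathrm{agr}(g,g')$, where $g$ and $g'$ come from independent runs of its policy. Fix $g'$, and define for each vertex

$$\Lambda(v)=\{\,g(v): g\text{ is anchored at }v,\ \mathrm{agr}(g,g')\ge2/k\,\}.$$

We claim that $|\Lambda(v)|<k$. Otherwise, choose $k$ such tables with distinct values at $v$. Their sets of agreement with $g'$ each have density at least $2/k$. By Lemma 3, any two of these sets intersect in density at most $d/q\le k^{-2}$. Their union would then have density at least $2-\binom k2k^{-2}>1$.

Call an edge $e$ *good* if some table in $\mathcal G_e$ has agreement at least $2/k$ with $g'$. Label each vertex independently and uniformly from $\Lambda(v)\cap\Sigma$, or arbitrarily if this set is empty. Each good edge is satisfied with probability at least $k^{-2}$. Hence at most an $\eta k^2=1/k$ fraction of the edges are good.

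The edge drawn in the run producing $g$ is uniform and independent of $g'$. It follows that

$$\mathbb E\,\mathrm{agr}(g,g')\le 1/k+2/k\le\kappa.$$

Lemma 2 gives $V^*\le\delta+\mathrm{lo}(\psi)+C\sqrt\kappa\le\Gamma_f(c)+3\delta$. □

#### 5.3.1 Discussion of the result

The curve $\Gamma_f$ and the ratio $\lambda_f$ are thus optimal for isolated agents, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(m^{O(\log\log m)})$. This assumption is stronger than P ≠ NP, and we do not know whether the reduction can be made polynomial.

The result also rules out quasipolynomial-time improvements, unless all of NP has quasipolynomial-time algorithms. This contrasts with *free games*, in which two players receive independent questions and answer once. Their value can be approximated to any additive constant in quasipolynomial time [21]. Our agents also receive one independent question each. The added difficulty comes from spreading their answers over time.

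### 5.4 Only separable aggregators are exactly tractable

We can now classify exact planning. Here all reductions are polynomial.

**Theorem 7** (Dichotomy). If $f$ is separable, optimal planning for $f$-Dec-MDPs is in P. Otherwise, the threshold problem is PSPACE-complete, and its restriction to isolated problems is NP-complete.

*Proof.* If $f$ is separable, then $f(\mu)=f(\mu^\times)$ for every $\mu$. Theorem 3 then gives $V(\pi)=V_{\rm cen}=V^*$.

Suppose $f$ is not separable. Then the effect of changing some coordinate depends on another coordinate, since otherwise telescoping would write $f$ as a sum. Fix the remaining coordinates, and suitably name two levels of each of these two agents $0$ and $1$. The resulting restriction $\phi$ of $f$ satisfies

$$\phi(0,0)+\phi(1,1)>\phi(0,1)+\phi(1,0).$$

The uniform distribution $\mu$ on $(0,0)$ and $(1,1)$ has $f(\mu)>f(\mu^\times)$. Theorems 4 and 5 now give PSPACE-completeness.

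For isolated problems, membership is Theorem 4, and we reduce from SAT. The first of the two agents draws a random clause and selects one of its literals. It then produces an assignment, one variable at a time, with that literal forced true. The second agent produces an unrestricted assignment. Each bit $b$ occupies two steps, with reward levels $b$ and $1-b$. All other rewards, including those of the preliminary steps, are fixed.

A variable contributes $\phi(0,0)+\phi(1,1)$ when the agents agree on it, and strictly less otherwise. The resulting upper bound is attained exactly when the two assignments agree almost surely. Being independent, they must then equal one fixed assignment, which satisfies every clause. Conversely, both agents can produce any satisfying assignment. □

## 6 Conclusions

For independent agents, the rule that combines their rewards determines how well they can plan efficiently. A single method is optimal in the worst case for every such rule: solve the centralized problem, and have each agent follow that solution with imagined teammates. The shared state determines how hard it is to do better. Without it, exact planning lies in NP. With a fair coin, any constant improvement on the correlation curve is PSPACE-hard.

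Two questions remain. The first is whether Theorem 6 holds under polynomial-time reductions. The second concerns aggregators on a growing number of agents, where the centralized problem may itself be intractable and the correlation curve need not be attainable.

## References

[1] D. S. Bernstein, R. Givan, N. Immerman, and S. Zilberstein. The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research*, 27(4):819–840, 2002.

[2] C. V. Goldman and S. Zilberstein. Decentralized control of cooperative systems: Categorization and complexity analysis. *Journal of Artificial Intelligence Research*, 22:143–174, 2004.

[3] R. Becker, S. Zilberstein, V. Lesser, and C. V. Goldman. Solving transition independent decentralized Markov decision processes. *Journal of Artificial Intelligence Research*, 22:423–455, 2004.

[4] M. Allen and S. Zilberstein. Complexity of decentralized control: Special cases. In *Advances in Neural Information Processing Systems 22*, 2009.

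[5] S. Agrawal, Y. Ding, A. Saberi, and Y. Ye. Correlation robust stochastic optimization. In *Proceedings of SODA*, 2010.

[6] R. R. Kumar, P. Varakantham, and A. Kumar. Decentralized planning in stochastic environments with submodular rewards. In *Proceedings of AAAI*, 2017.

[7] W. Chen, C. Qian, S. Xing, Y. Zhou, and V. Crawford. Multi-agent reinforcement learning with submodular reward. arXiv:2603.06810, 2026.

[8] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.

[9] S. Barman, O. Fawzi, and P. Fermé. Tight approximation guarantees for concave coverage problems. In *Proceedings of STACS*, 2021.

[10] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? In *Proceedings of STOC*, 2008.

[11] A. Shamir. IP = PSPACE. *Journal of the ACM*, 39(4):869–877, 1992.

[12] C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *Journal of the ACM*, 39(4):859–868, 1992.

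[13] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3):501–555, 1998.

[14] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3):763–803, 1998.

[15] Y. Hong, Q. Xie, Y. Chen, and W. Wang. Restless bandits with average reward: Breaking the uniform global attractor assumption. In *Advances in Neural Information Processing Systems 36*, 2023.

[16] A. Nayyar, A. Mahajan, and D. Teneketzis. Decentralized stochastic control with partial history sharing: A common information approach. *IEEE Transactions on Automatic Control*, 58(7):1644–1658, 2013.

[17] J. L. Carter and M. N. Wegman. Universal classes of hash functions. *Journal of Computer and System Sciences*, 18(2):143–154, 1979.

[18] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3):441–450, 1987.

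[19] A. Condon, J. Feigenbaum, C. Lund, and P. Shor. Random debaters and the hardness of approximating stochastic functions. *SIAM Journal on Computing*, 26(2):369–400, 1997.

[20] M. Gupta, V. Guruswami, and M. Singhal. Tight bounds for stream decodable error-correcting codes. arXiv:2407.06446, 2024.

[21] S. Aaronson, R. Impagliazzo, and D. Moshkovitz. AM with multiple Merlins. In *Proceedings of the Conference on Computational Complexity*, 2014.
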